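\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\N}{\mathcal N}\newcommand{\E}{\mathcal E}\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathsf A}\newcommand{\B}{\mathsf B}\newcommand{\sC}{\mathsf C}\newcommand{\R}{\mathsf R}
\newcommand{\e}{\mathrm e}\newcommand{\eps}{\varepsilon}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\theoremstyle{definition}\newtheorem{defn}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}[section]

\begin{document}
\title[Channel simulation beyond R\'enyi order two]{Quantum channel simulation beyond R\'enyi order two:\\ a sharp one-shot threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cheng, Gao, Hirche, Huang and Liu bound the error of entanglement-assisted channel simulation by R\'enyi informations of order at most two. We find how much communication is needed to do better, for finite-dimensional channels and worst-case purified distance. The threshold is the cost of a constant-error simulation plus the Petz information of order two. Above it, the optimal error of every channel matches the one-shot converse, up to universal constant factors in the error and in the number of messages. We also construct measurement channels for which this converse vanishes, and yet no protocol beats the order-two bound by more than a constant factor until the threshold is reached. As an application, we determine the reliability function of every finite-dimensional channel at all rates above its mutual information plus its order-two Petz information, apart from the single rate equal to its max-information. Our examples are not tensor powers, so optimality of the threshold is proved only in the one-shot setting.
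\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The quantum reverse Shannon theorem \cite{BDH,BCR} says that shared entanglement and classical communication at any rate above the mutual information $I(\N)$ suffice to simulate a quantum channel $\N$. A finer question is how quickly the error falls when more communication is allowed. Let $\eps(\N,M)$ be the optimal error with $M$ messages, in purified distance and for the worst input. From a trace inequality and convex splitting \cite{ADJ}, Cheng, Gao, Hirche, Huang and Liu \cite{CGHHL} derived the dimension-free bound
\begin{equation}\label{eq:source}
\eps(\N,M)^2\le \frac{c_{\alpha-1}}{\alpha-1}\,\e^{-(\alpha-1)[\log M-I_\alpha(\N)]},\qquad \alpha\in(1,2].
\end{equation}
Here $c_s=s^s(1-s)^{1-s}$, and $I_\alpha$ is the channel information defined by the integral R\'enyi divergence. It is at most the sandwiched information $\widetilde I_\alpha$.

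Gour \cite{Gour} has since found the best constant in the underlying trace inequality. The restriction $\alpha\le2$ remains, and it prevents \eqref{eq:source} from decaying faster than $1/M$. The converse of Li and Yao \cite{LY} involves all orders $\alpha>1$. The two exponents agree up to a critical rate, and Li and Yao left higher rates open. For classical-quantum channels, Oufkir, Yao and Berta \cite{OYB} attained the converse exponent without a critical rate, and conjectured the same for all channels. They used the rounding of non-signalling simulations from \cite{OFB}, where a comparable rounding for fully quantum channels was left open.

We locate the point at which \eqref{eq:source} can be improved for every channel. Let $\Gamma$ be the Choi operator of $\N_{\A\to\B}$ on $\R\B$, where $\R\cong\A$ and $\Tr_\B\Gamma=1$. Up to an isometry on $\R$, the output on a pure input is $\rho^\theta=\theta^{1/2}\Gamma\theta^{1/2}$ for a state $\theta$ on $\R$. Define the hockey-stick information and the Petz information of order two by
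\begin{equation}\label{eq:defs}
\Theta_\N(K):=\sup_\theta\inf_\sigma\Tr\big(\rho^\theta-K\,\theta\otimes\sigma\big)_+,\qquad
\bar I_2(\N):=\inf_{\sigma>0}\log\big\|\Tr_\B[\Gamma\sigma^{-1}\Gamma]\big\|\ \ge0,
\end{equation}
where $\sigma$ runs over states on $\B$. The function $\Theta_\N$ is nonincreasing. It vanishes for $\log K\ge I_{\max}(\N)$, where the max-information $I_{\max}(\N)$ is the least $\log K$ such that $\Gamma\le K\,1\otimes\sigma$ for some $\sigma$. Every protocol obeys the converse $\eps(\N,M)^2\ge\frac14\Theta_\N(2M)$.

Fix $K\ge1$ with $\Theta_\N(K)\le1/16$. One may think of $\log K$ as the cost of simulating $\N$ with constant error. Our results are the following.
\begin{enumerate}
\item There are channels whose error has the order given by \eqref{eq:source} at $\alpha=2$ until $M$ is of order $K\e^{\bar I_2}$, although the converse has long been zero (Theorem~\ref{th:lower}). The three scales $K$, $\e^{\bar I_2}$ and $\e^{I_{\max}}$ are separate parameters of the construction.
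\item Once $M\ge C_0K\e^{\bar I_2(\N)}$, every channel satisfies $\eps(\N,M)^2\le4\Theta_\N(M/C_0)$, where $C_0$ is universal (Theorem~\ref{th:upper}). From this point on, \eqref{eq:source} extends to all orders $\alpha>1$, up to constants.
\item The Li--Yao converse is the exact reliability function at every rate $r>I(\N)+\bar I_2(\N)$ with $r\neq I_{\max}(\N)$ (Proposition~\ref{pr:rel}). This proves the conjecture of \cite{OYB} in that range. We make no claim for tensor powers between the critical rate and this threshold.
\item The fixed-input bound of \cite{CGHHL} has no such extension to any order $\alpha>2$, however large $M$ is (Proposition~\ref{pr:fixed}).
\end{enumerate}

Both theorems rest on free independence. In the example, the effects of the measurement are built from nearly free projections. In the protocol, Bob's $M$ candidate output systems are nearly free, whereas in convex splitting they are tensor factors. Alice then uses the part of the channel with likelihood ratio at most $K$ to cancel the fluctuation of the convex split of the whole channel. That fluctuation has size $(\e^{\bar I_2}/M)^{1/2}$, and this part can cancel a fluctuation of size $K^{-1/2}$. Comparing the two gives the threshold. We borrow the decomposition of free words into creation, diagonal and annihilation parts from the literature on Haagerup's inequality \cite{Haa,HP,Buc,RX}. Our matrix model is a block version of Voiculescu's asymptotic freeness \cite{Voi,BG}.

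Section~\ref{sec:lower} contains the example, Section~\ref{sec:upper} the protocol, and Section~\ref{sec:app} the applications. Two auxiliary lemmas are proved in the appendix.

\section{Main Result I: A Lower Bound Below the Threshold}\label{sec:lower}

All physical systems are finite-dimensional, $\|\cdot\|$ is the operator norm, and $P^\perp=1-P$ for a projection $P$. The purified distance is $\sqrt{1-F^2}$, where $F(\rho,\rho')=\|\rho^{1/2}\rho'^{1/2}\|_1$. Numerical constants are not optimized.

\begin{defn}[Entanglement-assisted simulation]
Alice and Bob share a state of arbitrary finite dimension. Alice measures the input together with her share and sends the outcome $m\in[M]$. Bob applies a channel $\mathcal D_m$ to his share $\sC$. We write $\eps(\N,M)$ for the infimum over protocols of the largest purified distance between the simulated output and $\rho^\theta$, over all $\theta$. We write $\eps_\theta(\N,M)$ for the infimum when $\theta$ is fixed.
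\end{defn}

Thus $\eps(\N,M)=0$ means that $M$ messages suffice for every positive error. If Bob's share is in the state $\omega$, the unnormalized states $\Omega_m\ge0$ of $\R\sC$ given the message satisfy
\begin{equation}\label{eq:ns}
\textstyle\sum_m\Omega_m=\theta\otimes\omega .
\end{equation}

\begin{theo}\label{th:lower}
Let $K_1\le K_2$ and $K_\infty$ be powers of two with $16K_2\le K_\infty\le2^{-20}K_1K_2$. There is a measurement channel $\N$ with
\begin{gather*}
\Theta_\N(4K_1)\le\tfrac1{16},\qquad \bar I_2(\N)\le\log(8K_2),\qquad I_{\max}(\N)\le\log(4K_\infty),\\
I(\N)\le\log(4K_1)+\tfrac{K_2}{K_\infty}\log K_\infty,
\end{gather*}
such that
\begin{equation}\label{eq:lower}
2^{-18}\,\frac{K_2}{M}\le\eps(\N,M)^2\le 8\,\frac{K_2}{M}\qquad\text{whenever}\quad K_\infty\le M\le2^{-20}K_1K_2 .
\end{equation}
The lower bound already holds for the maximally entangled input.
\end{theo}

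\begin{proof}
\emph{Step 1: the channel.} Put
\[
q=K_2/K_\infty,\qquad (q_0,q_1)=(1-q,q),\qquad (k_0,k_1)=(K_1,K_\infty/q),\qquad N=K_1^2k_1 .
\]
Let $\Y=\Y_0\sqcup\Y_1$ with $|\Y_i|=N$. Let $\mathbb G$ be the free product of cyclic groups indexed by $\Y$, of order $k_i$ for $y\in\Y_i$. In the left regular representation, let $p_y$ be the average over the $y$-th factor. The $p_y$ are free projections for the canonical normalized trace $\tr$, and $\tr p_y=1/k_i$.

Free products of finite groups are residually finite \cite{Gru}. So for every $d\ge3$ there is a finite quotient of $\mathbb G$ in whose regular representation all monomials of degree at most $d$ in the $p_y$ have the same normalized trace as for $\mathbb G$. Let $\R$ carry this representation. We fix $d$ in Step~3, in terms of $K_1,K_2,K_\infty$ only. On $\R$ set
\[
S_i=\frac{k_i}N\sum_{y\in\Y_i}p_y,\qquad B_i=\max(S_i,1)^{-1/2},\qquad
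\Lambda_y=\frac{q_i}N\big(k_iB_ip_yB_i+(1-S_i)_+\big)\quad(y\in\Y_i).
\]
Then $\sum_{y\in\Y_i}\Lambda_y=q_i1$, so $\Gamma=\sum_y\Lambda_y\otimes|y\rangle\langle y|$ is the Choi operator of a measurement channel $\N$.

Take $\sigma$ uniform on $\Y$. We have $2N\Lambda_y\le4K_1$ on $\Y_0$ and $2N\Lambda_y\le4K_\infty$ on $\Y_1$, and $\Y_1$ has probability $q\le1/16$ for every input. This gives the bounds on $\Theta_\N$ and $I_{\max}$ and, by operator monotonicity of the logarithm, the bound on $I$. Also $\sum_y2N\Lambda_y^2\le4K_1+4qK_\infty\le8K_2$, which bounds $\bar I_2$. The upper bound in \eqref{eq:lower} is \eqref{eq:source} at $\alpha=2$, because $I_2\le\widetilde I_2\le\bar I_2$.

Use the maximally entangled input, and test an output $y$ by measuring $p_y$ on $\R$. The true channel fails this test with probability $\nu=\sum_y\tr(\Lambda_yp_y^\perp)$. Since $p_y^\perp B_ip_y=p_y^\perp(B_i-1)p_y$,
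\[
\frac{k_i}N\sum_{y\in\Y_i}\tr(p_y^\perp B_ip_yB_i)\le\tr\big((1-B_i)^2S_i\big)\le\tr(S_i-1)_+ .
\]
Moreover $\tr(S_i-1)^2=(k_i-1)/N$. Hence, for $M$ as in \eqref{eq:lower},
\begin{equation}\label{eq:nu}
\nu\le\max_i\tr|S_i-1|\le\sqrt{k_1/N}=1/K_1\le2^{-20}K_2/M .
\end{equation}

\emph{Step 2: an operator inequality.} Consider any protocol with $M$ messages, and measure its output in the basis $|y\rangle$. After adding an ancilla in a fixed state to $\sC$, we may assume that on message $m$ Bob performs a projective measurement $(Q^m_y)_{y\in\Y}$. Put $t=1/k_1$, $\kappa=K_1^{-1/2}$, $u=\sqrt{Mt}$ and $\zeta=q/128$. The hypotheses give
\begin{equation}\label{eq:par}
\sqrt t\le\min\{\kappa,u\},\qquad u^2\ge q,\qquad q^2/u^2=K_2/M,\qquad \kappa u\le2^{-10}q .
\end{equation}
In the rest of the proof, $y,y'$ run over $\Y_1$ and $z$ runs over $\Y$. Let
\[
x_y=p_y-t,\qquad T_y=\sum_mQ_y^m,\qquad G_y=T_y(1+T_y)^{-1}.
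\]
Then $0\le G_y\le1$, and $G_y\ge Q_y^m/2$ by operator monotonicity. Since $G_y^2\le T_y/4$, we have $\sum_yG_y^2\le M/4$. Define
\begin{gather*}
Y=\sum_yx_y\otimes G_y,\qquad P_m=\sum_zp_z\otimes Q_z^m,\qquad P_m'=\sum_yp_y\otimes Q_y^m,\\
X_m=\sum_y\sum_{z\ne y}x_yp_z\otimes Q_y^mG_yQ_z^m .
\end{gather*}
We claim that, when the $p_z$ act on $\ell^2(\mathbb G)$,
\begin{equation}\label{eq:F}
F_m:=Y-\tfrac18P_m'-(1-t)(X_m+X_m^\dagger)+12\kappa u+\zeta+2^{10}\tfrac{u^2}{q}P_m^\perp\ \ge\ 0 .
\end{equation}

Drop the index $m$. Let $L_z$ project onto the reduced words that begin in the $z$-th factor. These projections are mutually orthogonal, and $L_z^\perp p_zL_z^\perp=(\tr p_z)L_z^\perp$. Therefore $\|L_z^\perp p_z\|\le\kappa$ and
\[
x_y=d_y+c_y+c_y^\dagger,\qquad d_y=L_yx_yL_y\ge-tL_y,\qquad c_y=L_yx_yL_y^\perp,\qquad\|c_y\|\le\sqrt t .
\]
Let $\Pi_y=p_y\otimes Q_y$. We split the $y$-th summand of $Y$ into blocks with respect to $\Pi_y$, and estimate the three resulting sums.

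\emph{Inner blocks.} Here
\begin{equation}\label{eq:b1}
\sum_y\Pi_y(x_y\otimes G_y)\Pi_y=(1-t)\sum_yp_y\otimes Q_yG_yQ_y\ge\tfrac{1-t}2P'.
\end{equation}

\emph{Off-diagonal blocks.} Writing $\Pi_y^\perp=(P-\Pi_y)+P^\perp$ and $p_y=x_y+t$ gives
\[
\sum_y\Pi_y(x_y\otimes G_y)\Pi_y^\perp=(1-t)\big(X+X'+HP^\perp\big),
\]
where
\[
X'=t\Big(1\otimes\sum_yQ_yG_y\Big)P-t\sum_yp_y\otimes Q_yG_yQ_y,\qquad H=\sum_yp_y\otimes Q_yG_y=P'H .
\]
Since $\|\sum_yQ_yG_y\|^2=\|\sum_yG_yQ_yG_y\|\le M/4$, we have $\|X'\|\le t(\sqrt M/2+1)\le2\kappa u$. In $H$, write $p_y=p_yL_y+p_yL_y^\perp$. The terms of the first sum have orthogonal left supports and orthogonal right supports, so this sum has norm at most $1$. The second sum has squared norm at most $t\|\sum_yG_yQ_yG_y\|\le u^2/4$. Thus $\|H\|\le1+u/2$, and
\begin{equation}\label{eq:b2}
X'+X'^\dagger+HP^\perp+P^\perp H^\dagger\ge-4\kappa u-\tfrac14P'-(2+u)^2P^\perp .
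\end{equation}

\emph{Outer blocks.} Let
\[
V=1-\sum_zL_zp_z\otimes Q_z=P^\perp+W,\qquad W=\sum_zL_z^\perp p_z\otimes Q_z,\qquad\|W\|\le\kappa .
\]
Then $L_y\Pi_y^\perp=L_yV$. Consequently
\[
\sum_y\Pi_y^\perp(x_y\otimes G_y)\Pi_y^\perp=V^\dagger\Big(\sum_yd_y\otimes G_y\Big)V+V^\dagger C+C^\dagger V,
\]
where $C=\sum_yc_y\otimes G_y-\sum_yc_yp_y\otimes G_yQ_y$. The ranges of the $c_y$ are orthogonal, so as above $\|C\|\le u/2+\sqrt t\le2u$. Using $\|V\|\le2$,
\begin{equation}\label{eq:b3}
\sum_y\Pi_y^\perp(x_y\otimes G_y)\Pi_y^\perp\ge-4t-4\kappa u-\zeta-\tfrac{4u^2}{\zeta}P^\perp .
\end{equation}
By \eqref{eq:par}, $t\le\kappa u$ and $(2+u)^2+4u^2/\zeta\le2^{10}u^2/q$. Also $(1-t)/4\ge1/8$. So \eqref{eq:b1}--\eqref{eq:b3} prove \eqref{eq:F}.

\emph{Step 3: passing to the finite quotient.} Each $F_m$ is a self-adjoint polynomial of degree two in the $p_z$, with coefficients acting on $\sC$. For any projections $p_z$ its norm is at most a number $b$ that depends only on $K_1,K_2,K_\infty$. Choose a real polynomial $f$ with
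\[
(-s)_+\le f(s)\le(-s)_++\zeta/(K_1K_2)\qquad(|s|\le b),
\]
and take $d=\max\{3,2\deg f\}$ in Step~1. This choice does not depend on the protocol. The number $(\tr\otimes\,\omega)(f(F_m))$ is the same on $\R$ as on $\ell^2(\mathbb G)$, so by \eqref{eq:F} it is at most $\zeta/M$. From now on the $p_z$ act on $\R$. Since $\Omega_m\le(1/|\R|)\otimes\omega$ by \eqref{eq:ns}, and $f(F_m)\ge0$,
\begin{equation}\label{eq:transfer}
\sum_m\Tr[\Omega_mF_m]\ge-\sum_m\Tr[\Omega_mf(F_m)]\ge-\zeta .
\end{equation}

\emph{Step 4: conclusion.} For $y,y'\ne z$, freeness gives $\tr(x_yp_zx_{y'})=\delta_{yy'}\,t(1-t)\tr p_z$. Hence
\[
(\tr\otimes\,\mathrm{id})(X_mX_m^\dagger)\le t\kappa^2\sum_yQ_y^mG_y^2Q_y^m\le t\kappa^2 .
\]
By Cauchy--Schwarz, $\sum_m|\Tr[\Omega_mX_m]|\le\kappa\sqrt t\sum_m\sqrt{\Tr\Omega_m}\le\kappa u$.

Let $\beta=\sum_m\Tr[\Omega_mP_m^\perp]$ be the probability that the protocol fails the test. Let $w=\sum_m\Tr[\Omega_mP'_m]$ be the probability that it passes with an output in $\Y_1$. By \eqref{eq:ns}, $\sum_m\Tr[\Omega_mY]=(\tr\otimes\,\omega)(Y)=0$. So \eqref{eq:transfer} and \eqref{eq:par} yield
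\begin{equation}\label{eq:final}
2^{10}\,\frac{u^2}q\,\beta\ \ge\ \frac w8-14\kappa u-2\zeta\ \ge\ \frac w8-\frac q{32}.
\end{equation}
Suppose that the protocol has error $\eps$ with $\eps^2<2^{-18}K_2/M\le2^{-18}q$. For any event, the square roots of its true and simulated probabilities differ by at most $\sqrt{2(1-F)}\le\sqrt2\,\eps$. Thus $\sqrt\beta\le\sqrt\nu+\sqrt2\,\eps$ and $\sqrt w\ge\sqrt{q-\nu}-\sqrt2\,\eps$. With \eqref{eq:nu}, these give $\beta<2^{-15}K_2/M$ and $w\ge q/2$. But then \eqref{eq:final} gives $\beta\ge2^{-15}q^2/u^2=2^{-15}K_2/M$, a contradiction.
\end{proof}

\section{Main Result II: The Error Above the Threshold}\label{sec:upper}

For a state $\sigma>0$ on $\B$ and an operator $x$ on $\R\B$, write
\[
\E(x)=\Tr_\B[\sigma^{1/2}x\sigma^{1/2}],\qquad \|x\|_\E=\|\E(xx^\dagger)\|^{1/2}.
\]
If $\hat x$ denotes $\sigma^{1/2}x$ reshaped into an operator with output space $\R$, then $\E(xx'^\dagger)=\hat x\hat x'^\dagger$. So $\|x\|_\E=\|\hat x\|$ is a norm, and $\|\E(xx'^\dagger)\|\le\|x\|_\E\|x'\|_\E$. Also $\|sxx'\|_\E\le\|s\|\,\|x\|_\E\,\|x'\|$ whenever $s$ acts on $\R$ alone. We call $x$ \emph{centered} if $\E(x)=0$.

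\begin{theo}\label{th:upper}
Let $C_0=2^{34}$. Let $\N$ be a finite-dimensional channel, and let $K\ge1$ satisfy $\Theta_\N(K)\le1/16$. If $M\ge C_0K\e^{\bar I_2(\N)}$, then
\begin{equation}\label{eq:upper}
\tfrac14\,\Theta_\N(2M)\le\eps(\N,M)^2\le4\,\Theta_\N(M/C_0).
\end{equation}
The first inequality holds for every $M$.
\end{theo}

\begin{proof}
By \eqref{eq:ns}, the output $\rho'$ of a protocol satisfies $\rho'\le M\theta\otimes\sigma$ with $\sigma=\frac1M\sum_m\mathcal D_m(\omega)$. If its error is $\eps$, Uhlmann's theorem gives $\rho^\theta=ww^\dagger$ and $\rho'=w'w'^\dagger$ with $\|w-w'\|_2^2\le2\eps^2$. Then $\rho^\theta\le2\rho'+2(w-w')(w-w')^\dagger$, which proves the first inequality.

For the second, we replace $\N$ by a nearby channel to which Proposition~\ref{pr:free} below applies. Put $K_2=\e^{\bar I_2(\N)}$, $L=M/C_0\ge KK_2$ and $\delta=\Theta_\N(L)^{1/2}\le1/4$. Lemma~\ref{le:smooth} at the levels $K$ and $L$ gives pairs $(u_1,\sigma_1)$ and $(u_2,\sigma_2)$. Choose $\sigma_3>0$ with $\|\Tr_\B[\Gamma\sigma_3^{-1}\Gamma]\|\le\frac43K_2$. Set
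\[
\sigma=\tfrac13(\sigma_1+\sigma_2+\sigma_3),\qquad h_0=\sigma^{-1/2}\Gamma^{1/2},\qquad h_i=\sigma^{-1/2}u_i\quad(i=1,2),\qquad J=h_0h_0^\dagger .
\]
Then $\E(J)=1$, $\|\E(J^2)\|\le4K_2$, and
\[
\|h_1\|^2\le3K,\qquad\|h_1-h_0\|_\E\le\tfrac14,\qquad\|h_2\|^2\le3L,\qquad\|h_2-h_0\|_\E\le\delta .
\]
Let $e_1\le e_2$ be the spectral projections of $h_0^\dagger h_0$ for $[0,64K_2]$ and $[0,64L]$. From $J\,\mathbf 1_{\{J>\lambda\}}\le J^2/\lambda$ we get
\[
\|h_0e_1^\perp\|_\E\le\tfrac14,\qquad\|h_0e_2^\perp\|_\E\le\mu:=\sqrt{K_2/(16L)} .
\]

\emph{The nearby channel.} Let $k=h_0e_2+h_2e_2^\perp$ if $\delta\le\mu$, and $k=h_0e_2$ otherwise. In both cases $\|k-h_0\|_\E\le\delta$, and
\[
kk^\dagger=J\,\mathbf 1_{\{J\le64L\}}+J',\qquad 0\le J'\le3L,\qquad\|\E(J')\|\le4\mu^2 .
\]
Thus $\|J'\|_\E^2\le12L\mu^2\le K_2$, so that $\|kk^\dagger\|_\E\le3\sqrt{K_2}$ and $\|kk^\dagger\|\le67L$. Since $\hat h_0^\dagger$ is an isometry, $s=\E(kk^\dagger)^{1/2}$ satisfies $\|s-1\|\le\delta$. Put $h=s^{-1}k$ and $X=hh^\dagger-1$. Then $h-k=(1-s)h$ and $\|s^{-1}\|\le4/3$, which give
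\[
\E(hh^\dagger)=1,\qquad\|h-h_0\|_\E\le2\delta,\qquad\|X\|\le120L,\qquad\|X\|_\E^2\le29K_2 .
\]
Let $\N'$ have the Choi operator $\sigma^{1/2}hh^\dagger\sigma^{1/2}$. For every $\theta$, the purified distance between the outputs of $\N$ and $\N'$ is at most $\|(\theta\otimes\sigma)^{1/2}(h-h_0)\|_2\le2\delta$.

\emph{The correcting part.} We have $\|h_1e_1-h_0\|_\E\le1/2$. So $s'=\E(h_0e_1h_1^\dagger)$ satisfies $\|s'-1\|\le1/2$. Define $g$ by $g^\dagger=e_1h_1^\dagger s'^{-1}s$. Because $he_1=s^{-1}h_0e_1$ and $\|s'^{-1}s\|\le5/2$,
\[
\E(hg^\dagger)=1,\qquad\|g\|_\E\le\tfrac{25}8,\qquad\|g\|^2\le19K,\qquad\|he_1\|^2\le114K_2 .
\]
Note that $g=ge_1$. Hence the centered operator $a=hg^\dagger-1$ satisfies
\begin{gather*}
\|a\|_\E^2\le\|g\|^2\le19K,\qquad\|a^\dagger\|_\E^2\le\|g\|_\E^2\|he_1\|^2\le1114K_2,\\
\|a\|\le\|he_1\|\,\|g\|+1\le48\sqrt{KK_2}.
\end{gather*}
Proposition~\ref{pr:free} now applies with $\lambda_1^2=2^5K$ and $\lambda_2^2=2^{11}K_2$. So $\eps(\N',M)=0$, and the triangle inequality gives $\eps(\N,M)\le2\delta$.
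\end{proof}

\begin{prop}[Free convex splitting with a correction]\label{pr:free}
Let $\eta=2^{-9}$ and $\lambda_1,\lambda_2\ge1$. Let $h,g$ be operators on $\R\B$ such that $X=hh^\dagger-1$ and $a=hg^\dagger-1$ are centered. Suppose that
\begin{gather*}
\|g\|_\E\le4,\qquad\|g\|,\ \|a\|_\E\le\lambda_1,\qquad\|X\|_\E,\ \|a^\dagger\|_\E\le\lambda_2,\\
\|a\|\le\lambda_1\lambda_2\le\eta\sqrt M,\qquad\|X\|\le\eta M .
\end{gather*}
Then the channel $\N'$ with Choi operator $\sigma^{1/2}hh^\dagger\sigma^{1/2}$ has $\eps(\N',M)=0$.
\end{prop}

\begin{proof}
Take the reduced free product of $M$ copies of the matrix algebra of $\B$ with the state $\sigma$ \cite{VDN}. It provides unital $*$-representations $\pi_1,\dots,\pi_M$ on one Hilbert space, a vector state $\varphi$, and mutually orthogonal projections $L_1,\dots,L_M$; here $L_m$ projects onto the tensors whose first index is $m$. Write $x_m=(\mathrm{id}_\R\otimes\pi_m)(x)$. A \emph{reduced word} is a product $b^1_{w_1}\cdots b^\ell_{w_\ell}$ of $\ell\ge1$ centered letters with $w_i\ne w_{i+1}$. We use two properties:
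\begin{equation}\label{eq:free}
L_m^\perp x_mL_m^\perp=\E(x)\otimes L_m^\perp,\qquad\text{and}\qquad\mathrm{id}_\R\otimes\varphi\ \text{ vanishes on reduced words}.
\end{equation}

\emph{Step 1: an algebraic identity.} Let $Y$ be a formal sum of reduced words. Form $Y_{(m)}$ by deleting the words with $m\in\{w_1,w_\ell\}$ and multiplying each remaining word by $M/(M-|\{w_1,w_\ell\}|)\le2$. Then $\frac1M\sum_mY_{(m)}=Y$. Moreover,
\[
\mathcal T(Y):=\frac1M\sum_m\big(a_mY_{(m)}+Y_{(m)}a_m^\dagger+a_mY_{(m)}a_m^\dagger\big)
\]
is again a sum of reduced words, and $\mathcal T$ commutes with taking adjoints. Fix $j\ge1$, and put
\[
\Delta=\frac1M\sum_mX_m,\qquad Y=-\sum_{k<j}(-\mathcal T)^k\Delta,\qquad Z_m=g_m^\dagger Y_{(m)}g_m=Z_m^\dagger .
\]
Since $h_mZ_mh_m^\dagger=(1+a_m)Y_{(m)}(1+a_m^\dagger)$,
\begin{equation}\label{eq:identity}
\frac1M\sum_mh_m(1+Z_m)h_m^\dagger=1+\Delta+Y+\mathcal T(Y)=1+(-\mathcal T)^j\Delta .
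\end{equation}
This identity holds for any unital $*$-representations $\pi_m$.

\emph{Step 2: norm bounds.} We show that, in the free product,
\begin{equation}\label{eq:norms}
\|Z_m\|\le\tfrac12,\qquad\|\mathcal T^j\Delta\|\le(4j+3)(6\eta)^j .
\end{equation}
By \eqref{eq:free}, a centered letter splits as $b_m=b_m^++b_m^0+b_m^-$, where
\[
b_m^+=L_mb_mL_m^\perp,\qquad b_m^0=L_mb_mL_m,\qquad b_m^-=L_m^\perp b_mL_m .
\]
Their norms are at most $\|b^\dagger\|_\E$, $\|b\|$ and $\|b\|_\E$. We call these numbers the \emph{weights} of the three parts. In a reduced word, a part of type $0$ or $-$ followed by a part of type $+$ or $0$ gives zero. So only the $2\ell+1$ patterns $+\cdots+-\cdots-$ and $+\cdots+0-\cdots-$ survive.

Consider a sum $\sum_wy(w)\,b^1_{w_1}\cdots b^\ell_{w_\ell}$ with scalar coefficients supported on reduced words, and fix a pattern. The row $(b_m^+)_m$ and the column $(b_m^-)_m$ have norms at most their weights, because the $L_m$ are orthogonal. The contribution of a pattern without $0$ factors into such rows, the scalar matrix $y(u,v)$, and such columns. Here $u$ and $v$ list the indices at the $+$ and $-$ positions. Its norm is thus at most the product of the weights times $\|y(\cdot,\cdot)\|$. For a pattern with a $0$, the middle factor is the orthogonal sum $\sum_my(\cdot,m,\cdot)\otimes b_m^0$. The same bound then holds with $\max_m\|y(\cdot,m,\cdot)\|$.

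Now $\mathcal T^k\Delta$ consists of $3^k$ such sums, one for each sequence of choices among the three terms of $\mathcal T$. Each has letters $a,\dots,a,X,a^\dagger,\dots,a^\dagger$ and length at most $2k+1$. Its positions fall into $k+1$ groups: the letter $X$, and for each application of $\mathcal T$ either one letter or a pair $(a,a^\dagger)$. Its coefficients satisfy
\[
|y(w)|\le2^kM^{-(k+1)}\,\mathbf 1\{w\text{ is constant on each group}\}.
\]
Entrywise domination by a nonnegative matrix bounds the operator norm. The matrix of this indicator is a tensor product over the groups. A group lying wholly in the $+$ positions or wholly in the $-$ positions gives a factor of norm $\sqrt M$. Every other group gives a factor of norm $1$. Including its weights and one factor $1/M$, a group contributes at most
\[
\begin{array}{ll}
\max\{\lambda_1,\lambda_2\}/\sqrt M&\text{for one letter of type $+$ or $-$},\\[2pt]
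\max\{\|a\|,\|X\|\}/M&\text{for one letter of type $0$},\\[2pt]
\|a\|_\E\|a^\dagger\|_\E/\sqrt M&\text{for a pair of types $++$ or $--$},\\[2pt]
(\lambda_1\lambda_2)^2/M&\text{for any other pair}.
\end{array}
\]
Each of these is at most $\eta$. Hence $\|\mathcal T^k\Delta\|\le(4k+3)(6\eta)^k\eta$, which gives the second bound in \eqref{eq:norms}. Passing from $Y$ to $Y_{(m)}$ at most doubles the bound on the coefficients, so
\[
\|Y_{(m)}\|\le2\eta\sum_{k\ge0}(4k+3)(6\eta)^k\le7\eta .
\]
No word of $Y_{(m)}$ begins or ends with the index $m$. So only the all-$+$ pattern contributes to $Y_{(m)}L_m$, and $L_mY_{(m)}L_m=0$. In that pattern the group of $X$ contributes at most $\lambda_2/\sqrt M$. Therefore
\[
\|Y_{(m)}L_m\|\le\frac{2\lambda_2}{\sqrt M}\sum_{k\ge0}(6\eta)^k\le\frac{3\lambda_2}{\sqrt M}.
\]
Finally, $\|L_m^\perp g_m\|=\|g\|_\E\le4$ by \eqref{eq:free}. Splitting $g_m=L_m^\perp g_m+L_mg_m$ gives
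\[
\|Z_m\|\le16\cdot7\eta+2\cdot4\cdot\lambda_1\cdot\frac{3\lambda_2}{\sqrt M}\le136\eta\le\tfrac12 .
\]

\emph{Step 3: a finite-dimensional protocol.} Evaluate the same polynomials in the models of Lemma~\ref{le:model}. Limits below are along that sequence of models, with $j$ fixed. We regard $\omega$ as the operator $1_\R\otimes\omega$ on $\R\sC$. Define
\[
\Omega_m=\tfrac1M\,\omega^{1/2}h_m(1+Z_m)_+h_m^\dagger\omega^{1/2}\ge0,
\]
and define $\Omega_m'$ in the same way with $1+Z_m$ in place of its positive part. For real $s$ and integers $p\ge1$ we have $0\le(1+s)_+-(1+s)\le s^{2p}$. Convergence of moments and \eqref{eq:norms} then give $\limsup\|\Omega_m-\Omega_m'\|_1\le|\R|4^{-p}$. So $\|\Omega_m-\Omega'_m\|_1\to0$. By \eqref{eq:identity}, \eqref{eq:norms} and Cauchy--Schwarz, $S=\sum_m\Omega_m$ satisfies
\begin{equation}\label{eq:marg}
\limsup\|S-\omega\|_1\le\lim\big(|\R|\Tr[\omega(\mathcal T^j\Delta)^2]\big)^{1/2}\le|\R|(4j+3)(6\eta)^j .
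\end{equation}

Bob decodes with $\mathcal D_m(\cdot)=\Tr_{\mathsf D}[U_m^\dagger\,\cdot\,U_m]$. For an operator $x$ on $\R\B$ put $x'=\sigma^{-1/2}x\sigma^{1/2}$. Since $U_m$ commutes with $\omega$, we have $\omega^{1/2}x_m\omega^{1/2}=\omega x_m'$. Thus
\[
M\Tr[x\,\mathcal D_m(\Omega_m')]=\Tr[x\sigma^{1/2}hh^\dagger\sigma^{1/2}]+\Tr\big[\omega\,x_m'(1+a_m)Y_{(m)}(1+a_m^\dagger)\big].
\]
In the last term, split $x'(1+a)$ and $1+a^\dagger$ into their means and centered parts. Only reduced words result, so this term tends to zero. Hence $\sum_m\mathcal D_m(\Omega_m)$ converges to the Choi operator of $\N'$.

Choose a measurement $(E_m)_m$ on $\R\sC$ with $\Omega_m=S^{1/2}E_mS^{1/2}$. Alice and Bob share the canonical purification of the state $\omega$, and Alice measures $(E_m^{\mathsf T})_m$ on the input and her share. This protocol has Choi operator $\sum_m\mathcal D_m(\omega^{1/2}E_m\omega^{1/2})$. The Powers--St\o rmer inequality $\|S^{1/2}-\omega^{1/2}\|_2^2\le\|S-\omega\|_1$ gives
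\[
\|\omega^{1/2}E_m\omega^{1/2}-\Omega_m\|_1\le\|S-\omega\|_1^{1/2}\big(\sqrt{|\R|}+\sqrt{\Tr S}\big).
\]
Take $j$ large in \eqref{eq:marg}, and then a model far along the sequence. The simulated Choi operator becomes arbitrarily close to that of $\N'$. Since $\R$, $\B$ and $M$ are fixed, the worst-case purified distance becomes arbitrarily small as well.
\end{proof}

\begin{remark}[Sharpness]\label{re:sharp}
Theorem~\ref{th:upper} gives $\eps(\N,M)=0$ as soon as
\[
\log M\ge\max\{I_{\max}(\N),\ \log K+\bar I_2(\N)\}+\log C_0 .
\]
So the channel of Theorem~\ref{th:lower} has squared error of order $K_2/M$ from $M=K_\infty$ to $M=2^{-20}K_1K_2$, and error zero from $M=2^{39}K_1K_2$ on. Its function $\Theta_\N$ vanishes from $4K_\infty$ on. Take $K_\infty=16K_2$, $K=4K_1$ and $K_1$ large. This shows that the upper bound in \eqref{eq:upper} fails, for any choice of its two constants, if the hypothesis is weakened to $M\ge2^{-25}K\e^{\bar I_2(\N)}$.
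\end{remark}

\section{Applications}\label{sec:app}

\subsection{All R\'enyi Orders and the Reliability Function}

We use three facts from \cite{LHC}, valid for $\alpha>1$ when the support of $\rho$ lies in that of $\tau$. The integral R\'enyi divergence satisfies
\[
\e^{(\alpha-1)D_\alpha(\rho\|\tau)}=\alpha\int_0^\infty\gamma^{\alpha-1}\Tr[\tau\{\rho>\gamma\tau\}]\,\mathrm d\gamma .
\]
It is at most the sandwiched divergence $\widetilde D_\alpha(\rho\|\tau)$. Lastly, $\Tr(\rho-K\tau)_+=\int_K^\infty\Tr[\tau\{\rho>\gamma\tau\}]\,\mathrm d\gamma$. With $I_\alpha(\N)=\sup_\theta\inf_\sigma D_\alpha(\rho^\theta\|\theta\otimes\sigma)$, and $\widetilde I_\alpha$ defined likewise, these give
\begin{equation}\label{eq:markov}
\Theta_\N(K)\le\tfrac1\alpha\,\e^{-(\alpha-1)[\log K-I_\alpha(\N)]}\le\e^{-(\alpha-1)[\log K-\widetilde I_\alpha(\N)]} .
\end{equation}
Under the hypothesis of Theorem~\ref{th:upper}, the bound \eqref{eq:source} therefore extends to
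\begin{equation}\label{eq:all}
\eps(\N,M)^2\le\frac4\alpha\,\e^{-(\alpha-1)[\log(M/C_0)-I_\alpha(\N)]}\qquad\text{for all }\alpha>1 .
\end{equation}

The reliability function is $E(r)=\liminf_{n\to\infty}-\frac1n\log\eps(\N^{\otimes n},\lfloor\e^{nr}\rfloor)$.

\begin{prop}\label{pr:rel}
For every finite-dimensional channel $\N$ and every rate $r>I(\N)+\bar I_2(\N)$ with $r\ne I_{\max}(\N)$,
\[
E(r)=\sup_{\alpha>1}\frac{\alpha-1}2\big[r-\widetilde I_\alpha(\N)\big].
\]
\end{prop}

\begin{proof}
The inequality ``$\le$'' is the converse of Li and Yao \cite{LY}. We do not invoke it at the boundary rate $I_{\max}(\N)$, beyond which its right-hand side is infinite.

For ``$\ge$'', recall from \cite{GW} that $\widetilde I_\alpha(\N^{\otimes n})=n\widetilde I_\alpha(\N)$ for $\alpha>1$, and that $\widetilde I_\alpha(\N)\to I(\N)$ as $\alpha\downarrow1$. Choose $r'$ with $I(\N)<r'<r-\bar I_2(\N)$. By \eqref{eq:markov} with $\alpha$ close to $1$, we have $\Theta_{\N^{\otimes n}}(\e^{nr'})\to0$. Product states $\sigma$ in \eqref{eq:defs} show that $\bar I_2(\N^{\otimes n})\le n\bar I_2(\N)$. So for large $n$, Theorem~\ref{th:upper} applies to $\N^{\otimes n}$ with $K=\e^{nr'}$ and $M=\lfloor\e^{nr}\rfloor$. Then \eqref{eq:all} gives $E(r)\ge\frac{\alpha-1}2[r-\widetilde I_\alpha(\N)]$ for each $\alpha>1$.
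\end{proof}

\begin{remark}
For very noisy channels this covers almost all rates between $I$ and $I_{\max}$. Let $\N_p=p\N+(1-p)\sigma\Tr$, where $\N$ is not constant and $\sigma>0$. Its Choi operator is $\sigma^{1/2}(1+pX)\sigma^{1/2}$ for a fixed centered $X$. Thus $I(\N_p)\le\bar I_2(\N_p)\le p^2\|X\|_\E^2$. On the other hand, $I_{\max}(\N_p)\ge\log\big(1+\frac p2\|\N(\rho)-\N(\rho')\|_1\big)$ for any two inputs. So the threshold is $O(p^2)$, while $I_{\max}(\N_p)$ is at least of order $p$.
\end{remark}

\begin{remark}
Fix $0<r_1\le r_2$. Apply Theorem~\ref{th:lower} with $K_1$, $K_2$ and $K_\infty$ equal to $\e^{nr_1}$, $\e^{nr_2}$ and $n\e^{nr_2}$, rounded up to powers of two. For large $n$ this gives channels with $I\le nr_1+O(1)$, $\bar I_2\le nr_2+O(1)$ and $I_{\max}\le nr_2+O(\log n)$. Their error exponent is exactly $(r-r_2)/2$ for $r_2<r<r_1+r_2$. By Remark~\ref{re:sharp} it is infinite for $r>r_1+r_2$. So both terms of the threshold are needed for general sequences of channels. We have not shown this for the tensor powers of one channel.
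\end{remark}

\subsection{Simulation With a Fixed Input}

The bound \eqref{eq:source} is deduced in \cite{CGHHL} from the same bound for $\eps_\theta$, with $\inf_\sigma D_\alpha(\rho^\theta\|\theta\otimes\sigma)$ in place of $I_\alpha(\N)$. That route cannot lead to \eqref{eq:all}. For bounded information it would require squared error $O(M^{-(\alpha-1)})$, and $\alpha/2<\alpha-1$ when $\alpha>2$.

\begin{prop}\label{pr:fixed}
For every $\alpha>2$ there is $c>0$ with the following property. For each $M\ge2^{30}$ there are a channel $\N'$ and an input $\theta$ with
\[
\inf_\sigma\widetilde D_\alpha(\rho^\theta\|\theta\otimes\sigma)\le\log128\qquad\text{and}\qquad\eps_\theta(\N',M)^2\ge c\,M^{-\alpha/2}.
\]
\end{prop}

\begin{proof}
Let $K$ be the least power of two with $K\ge2^{10}\sqrt M$. Then $16K\le M\le2^{-20}K^2$. Let $\N$ be the channel of Theorem~\ref{th:lower} for $K_1=K_2=K$ and $K_\infty=16K$, and let $\sigma$ be uniform on its outputs. The channel $\N'$ measures an extra input qubit. It applies $\N$ on outcome $1$ and outputs $\sigma$ on outcome $0$. Put $p=K^{1-\alpha}$ and $\theta=\mathrm{diag}(1-p,p)\otimes1/|\R|$. The Choi operator of $\N$ is at most $64K\,1\otimes\sigma$, so
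\[
\e^{(\alpha-1)\widetilde D_\alpha(\rho^\theta\|\theta\otimes\sigma)}\le1+p(64K)^{\alpha-1}\le128^{\alpha-1}.
\]
Fixing the extra qubit to $1$ turns a protocol for $\N'$ into a protocol for $\N$. Let $F_1$ be the fidelity of the latter on the maximally entangled input. Measuring the reference of the extra qubit shows that the former has fidelity $F\le1-p+pF_1$. By Theorem~\ref{th:lower},
\[
1-F^2\ge p(1-F_1)\ge\tfrac p2(1-F_1^2)\ge2^{-19}K^{2-\alpha}/M .
\]
The claim follows from $K<2^{11}\sqrt M$.
\end{proof}

\appendix
\section{Auxiliary Lemmas}

The first lemma combines the smoothing of Datta and Renner \cite{DR} with a minimax argument in the spirit of \cite{CJT}.

\begin{lemm}[Smoothing for all inputs]\label{le:smooth}
For every $K>0$ there are an operator $u$ on $\R\B$ and a state $\sigma$ on $\B$ such that
\[
uu^\dagger\le K\,1\otimes\sigma,\qquad\big\|\Tr_\B[(\Gamma^{1/2}-u)(\Gamma^{1/2}-u)^\dagger]\big\|\le\Theta_\N(K).
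\]
\end{lemm}

\begin{proof}
The operators $u$ that satisfy the first condition for some $\sigma$ form a compact convex set. The norm in the second condition is the maximum over $\theta$ of $f(u,\theta)=\|\theta^{1/2}(\Gamma^{1/2}-u)\|_2^2$, which is convex in $u$ and linear in $\theta$. By the minimax theorem and continuity, it suffices to find, for given $\theta>0$ and $\sigma>0$, an admissible $u$ with $f(u,\theta)\le\Tr\Delta$. Here $S=K\theta\otimes\sigma$ and $\Delta=(\rho^\theta-S)_+$.

Put $G=S^{1/2}(S+\Delta)^{-1/2}$ and $u=\theta^{-1/2}G\theta^{1/2}\Gamma^{1/2}$. From $\rho^\theta\le S+\Delta$ we get $uu^\dagger\le K\,1\otimes\sigma$ and
\[
f(u,\theta)=\Tr[(1-G)\rho^\theta(1-G)^\dagger]\le\|(S+\Delta)^{1/2}-S^{1/2}\|_2^2\le\Tr\Delta .
\]
The last step is the Powers--St\o rmer inequality.
\end{proof}

\begin{lemm}[Finite models of the free product]\label{le:model}
Let $\sigma>0$ be a state on $\B$. There is a sequence of finite-dimensional systems $\sC=\B\mathsf D$, states $\omega=\sigma\otimes\tau>0$, and unitaries $U_1,\dots,U_M$ commuting with $\omega$, with the following property. For $\pi_m(b)=U_m(b\otimes1)U_m^\dagger$, every moment $\Tr[\omega\,\pi_{m_1}(b_1)\cdots\pi_{m_\ell}(b_\ell)]$ converges to its value in the free product state.
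\end{lemm}

\begin{proof}
It suffices to show that the moment tends to zero when $m_i\ne m_{i+1}$ and $\Tr[\sigma b_i]=0$ for all $i$. It also suffices to do so in expectation for random unitaries. Indeed, their law can be approximated by a finitely supported one, whose outcome can be stored in a classical register of $\mathsf D$.

Take $\sC=\B^{\otimes n}\otimes\mathbb C^k$ and $\omega=\sigma^{\otimes n}\otimes1/k$. Fix an eigenbasis of $\sigma$. Let $P_t$ be the projection onto the sequences of type $t$, tensored with the identity of $\mathbb C^k$. Let $U_m=\bigoplus_tU_{m,t}$, with independent Haar unitaries $U_{m,t}$ on the ranges of the $P_t$. Put
\[
\bar b=\sum_t\Big(\sum_jt(j)b_{jj}\Big)P_t,\qquad b^\circ=b\otimes1-\bar b .
\]
Then $\Tr[P_tb^\circ]=0$ and $\pi_m(b)=U_mb^\circ U_m^\dagger+\bar b$. Expand the moment accordingly.

Each factor changes the type by at most one letter. So a term that contains some $\bar b_i$ has norm $O(\|t-\sigma\|_1+1/n)$ on the range of $P_t$. Averaged with the weights $\Tr[\omega P_t]$, this is $O(n^{-1/2})$, uniformly in $k$.

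For the remaining term, fix $n$ and let $k\to\infty$. Insert type projections between the factors of $\Tr[P_t\prod_iU_{m_i}b_i^\circ U_{m_i}^\dagger]$. By the Weingarten formula \cite{CS}, the expectation is a finite sum with coefficients $O(k^{-\ell})$. The sum runs over two matchings of the occurrences of each $U_{m,t}$ with those of its adjoint, one for the inner indices and one for the outer indices.

The inner matching closes the $b_i^\circ$ into cycles, each contributing a trace of size $O(k)$. A cycle of length one contributes zero, so a nonzero term has at most $\ell/2$ cycles. The outer matching groups the $\ell$ indices between cyclically consecutive factors into classes, each contributing $O(k)$. A singleton class requires two consecutive factors with the same $m$, which is possible only for the last and the first. So there are at most $(\ell+1)/2$ classes.

The expectation is therefore $O(k^{1/2})$, while $\Tr P_t\ge k$. Since $\omega$ is scalar on the range of each $P_t$, the remaining term tends to zero. A diagonal choice of $k=k(n)$ completes the proof.
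\end{proof}

\end{document}
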